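\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\CC}{\mathcal C}
\newcommand{\CI}{\mathbf{CI}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Must Unknown Dependence Cost a Diverging Factor?\\ A Sharp Answer for Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For regression discontinuity designs (RDD) with $S$-smooth regression functions and summable error covariances, Yuan (2026) constructed randomized confidence intervals with asymptotically exact coverage. Their length exceeds $T^{-S/(2S+1)}$ by a factor $\sqrt{l_T}\to\infty$. We construct an interval with the same coverage guarantee under weaker assumptions, whose length is always of smaller order. The diverging factor disappears whenever the unknown modulus of continuity $\rho$ of the $S$-th derivative satisfies $l_T^S\rho(l_TT^{-1/(2S+1)})=O(1)$. One choice of $l_T$ covers all H\"older and Dini moduli, and coverage remains exact when the condition fails. Under the condition, the expected length is $O((\Lambda/T)^{S/(2S+1)})$, where $\Lambda$ is an unknown bound on the covariance matrix, and the coverage error can be made $O(\Lambda/l_T)$. We prove that the condition is necessary and that the length is optimal in both $T$ and $\Lambda$. We also find the optimal order of length when the condition fails, and show that exact coverage is impossible without randomization. The construction extends to random designs.
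\end{abstract}

\section{Introduction}

A sharp regression discontinuity design (RDD) identifies a treatment effect as the jump $\theta(f)$ of a regression function $f$ at a known cutoff. The error of a local polynomial estimator with bandwidth $h$ is
\[
\hat\theta(h)-\theta(f)=\{\E\hat\theta(h)-\theta(f)\}+\{\hat\theta(h)-\E\hat\theta(h)\}.
\]
The first term can be corrected (Calonico, Cattaneo and Titiunik, 2014) or bounded (Armstrong and Koles\'ar, 2018). The law of the second depends on how the observations are correlated, which is often unknown.

Two lines of work address this. The first specifies a dependence structure and estimates a variance. Recent examples are Noack, Olma and Rothe (2026) for clusters and Zhao and Song (2026) for mixing time series. The second adds external randomness that dominates the sampling error; see Song (2016), Longla and Peligrad (2021), Leung (2022) and Hamadou, Longla, Muia and Hasan (2026). These methods need almost no information on dependence, but they converge more slowly than the underlying estimator.

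The closest work is Yuan (2026), which takes the second route for RDD and calls it \emph{validity recovery}. We use its standard for an acceptable interval.

\begin{definition}[Yuan, 2026]
An interval $[C_T\pm r_T]$ is \emph{non-trivial} if $(C_T-\theta(f))/r_T$ has a weak limit with a positive density on $\R$.
\end{definition}

Theorem 1 of Yuan (2026) assumes a fixed design, summable covariances, and $S\ge3$ derivatives with an unknown modulus of continuity. It gives a non-trivial interval whose coverage tends to $1-\alpha$ uniformly over the smoothness class. The radius is of order $\sqrt{l_T}\,T^{-S/(2S+1)}$, where $l_T$ must diverge; the suggested choice is $l_T=\log T$. We pursue three goals.
\begin{itemize}
\item[\textbf{G1}] \textbf{(Role of randomization)} Decide whether exact coverage requires external randomness.
\item[\textbf{G2}] \textbf{(No diverging factor)} Keep exact coverage and non-triviality on the whole model, and remove the factor $\sqrt{l_T}$ wherever that is possible.
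\item[\textbf{G3}] \textbf{(Optimality)} Prove matching lower bounds for all procedures, randomized or not.
\end{itemize}

Section \ref{s2} settles G1. Section \ref{s3} contains the main result, Theorem \ref{main}, which achieves G2, and Theorems \ref{lower} and \ref{lowerCE}, which achieve G3. The new ingredient is a data-driven scale for the injected noise, computed from the movement of the estimator across bandwidths. It dominates the estimation error without estimating any variance. Section \ref{s4} treats random designs. Proofs are in the appendices.

\section{Limits of Non-Randomized Inference under Dependence}\label{s2}

The randomized center cannot be dispensed with, even if $f=0$ and the errors are uncorrelated with known variance. In the next result the data $Y\in\R^T$ are pure noise, so the true jump is $0$.

\begin{proposition}[Randomization is necessary]\label{rand}
There is an absolute constant $c_*>0$ with the following property. Let $\CC(Y)$ be a non-randomized confidence set, and let $p_0$ be the probability that $0\in\CC(Y)$ when $Y\sim N(0,I_T)$. Then some law $P$ with mean zero, covariance $I_T$ and density at most $2$ relative to $N(0,I_T)$ satisfies
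\[
P(0\in\CC(Y))\le p_0-c_*\,p_0(1-p_0)^3 .
\]
\end{proposition}

Thus a non-randomized interval that is asymptotically exact for independent Gaussian errors undercovers for some white-noise array. What remains open to choice is the scale of the randomization.

\section{Rate-Optimal Validity Recovery for Fixed-Design RDD}\label{s3}

\subsection{Model and assumptions}

We observe
\begin{equation}\label{model}
Y_t=f(x_t)+\varepsilon_t,\quad t=1,\dots,T,\qquad f(x)=f_-(x)\1[x\le0]+f_+(x)\1[x>0],
\end{equation}
and the target is $\theta(f)=f(0+)-f(0-)$. The design and the error law may change with $T$. Fix an integer $S\ge1$ and a level $\alpha\in(0,1)$, and put
\[
b=T^{-1/(2S+1)},\qquad \psi_T=b^S=(Tb)^{-1/2}.
\]
Throughout, $l_T$ is a sequence with $l_T\to\infty$ and $l_Tb\to0$.

\begin{assumption}[Design]\label{A1}
There are constants $d>0$ and $0<\underline c\le\bar c$ such that, for large $T$, every interval $I\subset[-d,d]$ with $|I|\ge b/(2S+1)$ contains between $\underline cT|I|$ and $\bar cT|I|$ design points.
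\end{assumption}

A \emph{modulus} is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$. It is \emph{vanishing} if $\rho(0+)=0$. Let $\F(\rho)$ consist of the functions $f$ in \eqref{model} that have one-sided limits at $0$ and satisfy
\[
\Big|f_\pm(x+u)-\sum_{s=0}^S\frac{f_\pm^{(s)}(x)}{s!}u^s\Big|\le|u|^S\rho(|u|),\qquad 0<|x|\le d,\ |u|\le d .
\]

\begin{assumption}[Smoothness]\label{A2}
$f\in\F(\rho)$ for an unknown vanishing modulus $\rho$.
\end{assumption}

The interval uses a statistic $\hat v\ge0$ to set the units. The choice $\hat v\equiv1$ is allowed.

\begin{assumption}[Dependence and scale]\label{A3}
\emph{(D1)} The errors have mean zero, and the largest eigenvalue of their covariance matrix is at most an unknown $\Lambda=\Lambda_T\ge1$.

\emph{(D2)} For some $v_0>0$, $\pi_T:=\sup_{f\in\F(\rho)}\P(\hat v<v_0)\to0$.
\end{assumption}

Assumptions 2--4 of Yuan (2026) imply these conditions with $\Lambda$ bounded. The design discrepancy there is $o(\log T/\sqrt T)=o(b)$, which gives Assumption \ref{A1}. The function class is $\F(M_S\rho_S)$. The largest eigenvalue is at most the largest absolute row sum, which gives D1. Finally, Step 2 of the proof of Theorem 1 there gives D2 for the independence-based studentizer $\hat v=\hat\sigma\hat C_{K,1}$. We do not require equal variances.

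\subsection{Observations behind the construction}

\paragraph{Observation 1: a good bandwidth exists.} At bandwidth $wb$, the bias is of order $w^S\rho(wb)\psi_T$ and the standard deviation is of order $\sqrt{\Lambda/w}\,\psi_T$. For bounded $\Lambda$, both are $o(\psi_T)$ if $w\to\infty$ slowly enough. This is the kind of superefficiency studied by Brown, Low and Zhao (1997). The right $w$ depends on the unknown $\rho$.

\paragraph{Observation 2: it need not be located.} The distance from any estimate on a bandwidth grid to the good one is at most the sum of the absolute increments along the grid. That sum is observable. Its stochastic part is $O_\P(\psi_T)$ because the standard deviations decay geometrically.

\paragraph{Observation 3: increments can be capped and magnified.} The increments between a suitable center and the good bandwidth are small relative to known caps. Truncating at those caps shortens the interval. Applying a concave power below the caps makes the sum dominate the increments that matter.

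\subsection{The interval and the main theorem}

\paragraph{Step 1. Bandwidth path.} Let $\hat\theta(h)$ be the difference between the intercepts of the least-squares polynomials of degree $S$ fitted on $(0,h]$ and on $(-h,0]$. Use a generalized inverse if a fit is singular. Set
\[
J=\lfloor\log_2l_T\rfloor,\qquad \hat\theta_j=\hat\theta(2^jb)\ \ (0\le j\le J),\qquad \Delta_j=\hat\theta_j-\hat\theta_{j-1}.
\]

\paragraph{Step 2. Data-driven scale.} Choose $k\in\{0,\dots,J\}$; the default is $k=0$. Define
\[
\nu_j=(1+|J-j-k|)\,2^{(J-j)/2},\qquad \tau_j=\min\{2^{jS},\nu_j\}\ge1 .
\]
Since $2^{-1/2}\le\nu_{j-1}/\nu_j\le2^{3/2}$, the ratio $2^{jS}/\nu_j$ increases in $j$. Let $j_0$ be the largest $j\in\{0,\dots,J\}$ with $2^{jS}\le\nu_j$. Then $\tau_j=2^{jS}$ for $j\le j_0$ and $\tau_j=\nu_j$ for $j>j_0$. With $\kappa=(2S+1)/(2S+2)$, put
\begin{equation}\label{scale}
H(u,x)=\min\{u,\ u^{1-\kappa}x^\kappa\},\qquad
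\hat s=\hat v\psi_T+\sum_{j=1}^JH\big(\hat v\psi_T\tau_j,\ |\Delta_j|\big).
\end{equation}

\paragraph{Step 3. Noise injection.} Let $z=z_{1-\alpha/2}$ be the normal quantile. Draw $Z$ independently of the data from a fixed positive density with $\P(|Z|\le z)=1-\alpha$, and report
\begin{equation}\label{CI}
\CI(\alpha)=\big[\hat\theta_{j_0}-\hat sZ\ \pm\ z\hat s\big].
\end{equation}
The standard normal density qualifies. We call the noise \emph{flat} if its density equals $(1-\alpha)/(2z)$ on $[-(1+\alpha)z,(1+\alpha)z]$, which leaves mass $\alpha^2$ for the tails.

\medskip
Two quantities describe the role of the modulus. The default interval uses neither of them.
\begin{align*}
w_T(\rho)&=\sup\{w\ge1:\ w^S\rho(wb)\le1\}\qquad(\sup\emptyset=1),\\
A_T(\rho)&=1\vee\sup_{1\le w\le l_T}\min\big\{w^S\rho(wb),\ \sqrt{l_T/w}\big\}.
\end{align*}
For every vanishing modulus, $w_T(\rho)\to\infty$. Write
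\[
\mathbf{CE}_T=\sup_{f\in\F(\rho)}\big|\P(\theta(f)\in\CI(\alpha))-(1-\alpha)\big| .
\]

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, the interval \eqref{CI} has the following properties.
\begin{itemize}
\item[(i)] \textbf{(Uniformly exact coverage)} If $\Lambda$ is bounded, or more generally $\Lambda=o(l_T\wedge w_T(\rho))$, then $\mathbf{CE}_T\to0$. Moreover the interval is non-trivial, with limiting pivot $-Z/z$.
\item[(ii)] \textbf{(Coverage error)} With flat noise,
\[
\mathbf{CE}_T\le C\Lambda\Big(\frac1{l_T}+\frac1{w_T(\rho)}\Big)+\pi_T .
\]
\item[(iii)] \textbf{(Length in every sample)} $|\CI(\alpha)|\le C\hat v\,(l_T\log^2l_T)^{S/(2S+1)}\psi_T$.
\item[(iv)] \textbf{(Expected length)} For every $f\in\F(\rho)$, with $A_T=A_T(\rho)$,
\[
\E|\CI(\alpha)|\le C(1+\E\hat v)\Big\{\Lambda^{S/(2S+1)}+A_T\big(1+|2\log_2A_T-k|\big)\Big\}\psi_T .
\]
\end{itemize}
The constant $C$ depends only on $S,\alpha,\underline c,\bar c,v_0$. The bounds hold for all $T\ge T_0$, where $T_0$ does not depend on $f\in\F(\rho)$, $k$, $\Lambda$ or the error law.
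\end{theorem}

Consider now the condition
\begin{equation}\label{star}
l_T^S\,\rho(l_Tb)=O(1).
\end{equation}
If the left side is at most $K\ge1$, then $A_T(\rho)\le K$ and $w_T(\rho)\ge l_T/K^{1/S}$. This gives the following.

\begin{corollary}[No diverging factor]\label{cor1}
Suppose in addition that \eqref{star} holds, $k=0$, and $\E\hat v$ is bounded uniformly in $f$ and $T$. Then
\[
\sup_{f\in\F(\rho)}\E|\CI(\alpha)|=O\big((\Lambda/T)^{S/(2S+1)}\big).
\]
With flat noise, $\mathbf{CE}_T=O(\Lambda/l_T+\pi_T)$.
\end{corollary}

\begin{remark}[How strong is the condition?]\rm
With $l_T=\log T$, condition \eqref{star} holds whenever $\rho(u)=O(\log^{-S}(1/u))$, and hence for every H\"older modulus. With $l_T=(\log T)^{1/S}$ it holds for every Dini modulus, because $\rho(u)\log(1/u)\le\int_0^1\rho(v)v^{-1}dv$. Given any positive vanishing modulus $\bar\rho$, however slowly it decays, the choice $l_T=\min\{b^{-1/2},\bar\rho(b^{1/2})^{-1/S}\}$ covers all $\rho=O(\bar\rho)$. Parts (i)--(iv) of Theorem \ref{main} do not require \eqref{star}.
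\end{remark}

\begin{remark}[Leading constant]\rm
The radius equals $\{\hat vz\}\hat m_T^{-1/2}$ with $\hat m_T=(\hat v/\hat s)^2$. For $\hat v=\hat\sigma\hat C_{K,1}$ and Gaussian $Z$, it has the form and the asymptotic leading constant of the radius in Yuan (2026). The deterministic effective sample size $m_T\asymp\psi_T^{-2}/l_T$ is replaced by $\hat m_T$. For this $\hat v$, $\E\hat v$ is bounded over uniformly bounded $f$; see the footnote to Remark 3 there.
\end{remark}

\subsection{Optimality}

The lower bounds need only a small family of error laws. Let $\G_T(\Lambda)$ consist of the laws that
\begin{itemize}
\item have mean zero, unit variances and $\max_t\sum_s|\mathrm{Cov}(\varepsilon_t,\varepsilon_s)|\le\Lambda$, and
\item are mixtures of at most three Gaussian laws sharing a diagonal covariance matrix with diagonal entries in $[1/2,1]$.
\end{itemize}
Let $N_f$ denote probability under \eqref{model} with independent $N(0,1)$ errors. A modulus is \emph{regular} if it is positive on $(0,\infty)$ and $\rho(u)/u$ is nonincreasing there. Every nonzero concave modulus is regular.

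Let $\CC_T$ be any sequence of intervals, possibly randomized. We consider two requirements.
\begin{itemize}
\item[\textbf{V1}] For every vanishing $\rho$, $\liminf_T\inf_{f\in\F(\rho)}N_f(\theta(f)\in\CC_T)\ge1-\alpha$.
\item[\textbf{V2}] There is $K>0$ such that, for large $T$, all $\Lambda\ge2$ and all error laws in $\G_T(\Lambda)$, the coverage at $f=0$ is within $K\Lambda/l_T$ of $1-\alpha$.
\end{itemize}
With $\hat v\equiv1$ and flat noise, \eqref{CI} satisfies both for every choice of $k$. For V2, apply Theorem \ref{main}(ii) with $\rho\equiv0$.

Any interval that is asymptotically exact, uniformly over $\F(\rho)\times\G_T(\Lambda)$ for each vanishing $\rho$ and fixed $\Lambda$, satisfies V1 and V2 for some $l_T$. Indeed, its worst coverage error $e_T(\Lambda)\le1$ at $f=0$ is nondecreasing in $\Lambda$ and tends to zero for each $\Lambda$. Hence $\bar e_T=\sup_{\Lambda\ge2}e_T(\Lambda)/\Lambda\to0$, and we may take $1/l_T=\max\{\bar e_T,b^{1/2}\}$.

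\begin{theorem}[Optimal length]\label{lower}
Let Assumption \ref{A1} hold, let $\alpha<1/2$, and let $\CC_T$ satisfy V1 and V2. There is $c>0$ such that, for every regular vanishing $\rho$, all large $T$ and all $\Lambda\in[2,l_T]$,
\[
\sup_{\F(\rho)\times\G_T(\Lambda)}\E|\CC_T|\ge c\big\{\Lambda^{S/(2S+1)}+A_T(\rho)\big\}\psi_T .
\]
The bound $c\Lambda^{S/(2S+1)}\psi_T$ already holds at $f=0$.
\end{theorem}

\begin{corollary}\label{cor2}
Let Assumption \ref{A1} hold and $\alpha<1/2$. Consider intervals satisfying V1 and V2, and their worst-case expected length over $\F(\rho)\times\G_T(\Lambda)$, where $\rho$ is regular and vanishing.
\begin{itemize}
\item[(a)] For $2\le\Lambda\le l_T$, the optimal order is $\{\Lambda^{S/(2S+1)}+A_T(\rho)\}\psi_T$.
\item[(b)] For fixed $\Lambda\ge2$, length $O(\psi_T)$ is attainable if and only if \eqref{star} holds. The single interval \eqref{CI} with $k=0$ attains it in all these cases.
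\item[(c)] No interval has length $O(\psi_T)$ for every such $\rho$, even for $\Lambda=2$.
\end{itemize}
\end{corollary}

When \eqref{star} fails, the order in (a) is attained by tuning $k$ to $\rho$, which does not affect validity for other moduli. The default $k=0$ loses at most a factor of order $1+\log A_T(\rho)$.

The term $1/w_T(\rho)$ in Theorem \ref{main}(ii) is also unavoidable for an interval that is short at $f=0$.

\begin{theorem}[Optimal coverage error]\label{lowerCE}
Let Assumption \ref{A1} hold and $\alpha<1/2$. Suppose that $\CC_T$ has expected length $O(\psi_T)$ under $N_0$. There is $c>0$ such that, for every regular $\rho$ and all large $T$,
\[
\sup_{\F(\rho)\times\G_T(2)}\big|\P(\theta(f)\in\CC_T)-(1-\alpha)\big|\ge c/w_T(\rho).
\]
\end{theorem}

A positive constant modulus is regular and has bounded $w_T$. So if the $S$-th derivative is only assumed bounded, exact coverage at length $O(\psi_T)$ is impossible. The gain in Theorem \ref{main} comes from the condition $\rho(0+)=0$, which Yuan (2026) already assumes.

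\subsection{Comparison with earlier methods}

The table compares orders of magnitude for a common $l_T$ and bounded $\Lambda$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Yuan (2026), Theorem 1 & Theorem \ref{main}\\
\midrule
Length$/\psi_T$, any vanishing $\rho$ & $\sqrt{l_T}$ & at most $(l_T\log^2l_T)^{S/(2S+1)}$\\
Expected length$/\psi_T$ under \eqref{star} & $\sqrt{l_T}$ & $1$ (optimal)\\
Covariance matrix & bounded absolute row sums & bounded eigenvalues\\
Variances & equal & may differ\\
Smoothness & $S\ge3$ & $S\ge1$\\
\bottomrule
\end{tabular}
\end{center}
Theorem 2 of Yuan (2026) gives coverage error $O(1/l_T)$ under a fourth-moment condition. Under \eqref{star}, flat noise and $\hat v\equiv1$ give the same order with second moments only. For $\rho(u)=Mu^\delta$ with $0<\delta\le1$, one may take $l_T=T^{\delta/\{(2S+1)(S+\delta)\}}$, so the saving in length at this coverage accuracy is polynomial in $T$. When \eqref{star} fails, our coverage error can exceed order $1/l_T$, as Theorem \ref{lowerCE} requires.

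The injection in Step 3 follows Yuan (2026); Leung (2022, Remark 1) credits a version for the mean to Eric Auerbach. Comparing estimators across bandwidths goes back to Lepskii (1990). Consecutive differences are used without a known noise level in the quasi-optimality rule analyzed by Bauer and Rei\ss{} (2008). Those methods select one estimator, whereas \eqref{scale} bounds the error of a fixed one. Our length bounds build on the two-point argument of Low (1997), with the same perturbation appearing once as signal and once as noise.

\section{Rate-Optimal Validity Recovery for Random-Design RDD}\label{s4}

Now let $Y_t=f(X_t)+\varepsilon_t$ with random $X_t$, and compute \eqref{CI} as before.

\begin{assumption}[Random design]\label{A4}
Each $X_t$ has a density between $c_X>0$ and $C_X<\infty$ on $[-d,d]$. For a constant $\Lambda\ge1$ and large $T$:
\begin{itemize}
\item[R1] $\mathrm{Var}(\sum_t\1[X_t\in I])\le\Lambda T$ for every interval $I\subset[-d,d]$;
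\item[R2] $\E(\sum_t(X_t/h)^m\1[X_t\in I]\varepsilon_t)^2\le\Lambda Th$ for $b\le h\le l_Tb$, $0\le m\le S$ and $I\in\{(-h,0],(0,h]\}$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{random}
Suppose Assumptions \ref{A2} and \ref{A4} and condition D2 hold, and $\E\hat v^2$ is bounded uniformly in $f$ and $T$. Then conclusions (i)--(iv) of Theorem \ref{main} hold, and so does Corollary \ref{cor1}, with constants that may depend on the constants in these assumptions.
\end{theorem}

Assumptions 5--7 of Yuan (2026) imply Assumption \ref{A4}. Summable mixing coefficients give R1. Lemma G.4 there gives R2, since its proof uses only that the kernel is bounded and supported on $[-1,1]$. The random-design interval in that paper loses a polynomial factor in length, which Theorem \ref{random} removes under \eqref{star}. We do not claim its one-sided undercoverage bound $o(T^{-2S/(2S+1)})$.

\section{Conclusions}

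Under second-moment restrictions on dependence, exact RDD inference requires randomization. It does not require a diverging factor in length under condition \eqref{star}, and for regular moduli that condition is necessary. These results concern rates: we have not optimized constants or studied finite-sample performance. We also leave open whether, when \eqref{star} fails, one interval can avoid the factor $\log A_T(\rho)$ for all moduli simultaneously.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B., \& Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86, 655--683.

Bauer, F., \& Rei\ss, M. (2008). Regularization independent of the noise level: an analysis of quasi-optimality. \emph{Inverse Problems}, 24, 055009.

Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. \emph{SIAM Journal on Computing}, 38, 2220--2272.

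Brown, L. D., Low, M. G., \& Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. \emph{Annals of Statistics}, 25, 2607--2625.

Calonico, S., Cattaneo, M. D., \& Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica}, 82, 2295--2326.

Carbery, A., \& Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8, 233--248.

Hamadou, M.-A., Longla, M., Muia, M. N., \& Hasan, M. (2026). Random weighting inference for linear regression under serial dependence of unknown form. arXiv:2605.20634.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 454--466.

Leung, M. P. (2022). Dependence-robust inference using resampled statistics. \emph{Journal of Applied Econometrics}, 37, 270--285. arXiv:2002.02097.

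Longla, M., \& Peligrad, M. (2021). New robust confidence intervals for the mean under dependence. \emph{Journal of Statistical Planning and Inference}, 211, 90--106.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics}, 25, 2547--2554.

Noack, C., Olma, T., \& Rothe, C. (2026). Inference in regression discontinuity designs with clustered data. arXiv:2603.18870.

Song, K. (2016). Ordering-free inference from locally dependent data. arXiv:1604.00447.

Yuan, Z. (2026). Can we ignore data dependence in inference implementation? A positive answer for regression discontinuity designs. arXiv preprint, November 2026.

Zhao, H., \& Song, X. (2026). Regression discontinuity in time. arXiv:2612.42106.

\endgroup

\appendix
\numberwithin{equation}{section}

\section{Proof of Results in Section \ref{s2}}

\noindent\textbf{Proof of Proposition \ref{rand}.} Probabilities and expectations refer to $N(0,I_T)$. We use the following case of Carbery and Wright (2001, Theorem 8). There is an absolute constant $C$ such that every nonzero polynomial $Q$ of degree at most two satisfies
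\begin{equation}\label{CW}
\P(|Q|\le u)\le C(u/\|Q\|_2)^{1/2},\qquad u>0 .
\end{equation}
Assume $0<p_0<1$, since otherwise $P=N(0,I_T)$ works. Let $E=\{0\in\CC(Y)\}$. Let $Q$ minimize $\E|\1_E-Q|$ over the finite-dimensional space of polynomials of degree at most two, and call the minimum $\delta$.

\medskip\noindent\textbf{Step 1} (Duality). This is the usual duality between moment matching and polynomial approximation; compare Bazzi (2009). By the Hahn--Banach theorem there is $g$ with $|g|\le1$, orthogonal to all polynomials of degree at most two, such that $\E[g\1_E]=\delta$. The law $P$ with relative density $1-g$ has mean zero and covariance $I_T$, and $P(E)=p_0-\delta$.

\medskip\noindent\textbf{Step 2} (Size of $\delta$). If $\delta\ge p_0/2$ we are done. Otherwise $\|Q\|_2\ge\E|Q|\ge p_0/2$. For $u>2\delta/(1-p_0)$, Markov's inequality gives $\P(E^c\cap\{|Q|>u\})\le(1-p_0)/2$. Hence, by \eqref{CW},
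\[
(1-p_0)/2\le\P(|Q|\le u)\le C(2u/p_0)^{1/2}.
\]
Letting $u$ decrease to $2\delta/(1-p_0)$ yields $\delta\ge p_0(1-p_0)^3/(16C^2)$. \eop

\section{Proof of Results in Section \ref{s3}}

\noindent\textbf{Proof of Theorem \ref{main}.} The function $H$ is nondecreasing in each argument, jointly concave, homogeneous of degree one, and subadditive in $x$. It satisfies $H(u,x)\ge\min\{u,x\}$. For $0<\delta\le1$,
\begin{equation}\label{magnify}
x\le\delta u\quad\Longrightarrow\quad x\le\delta^{1-\kappa}H(u,x).
\end{equation}
Put $B_j=2^{jS}\rho(2^jb)$. By D1 and Assumption \ref{A1}, each score $U_{I,m}$ in Lemma \ref{locpol} has second moment at most $\bar c\Lambda Th$. That lemma therefore gives, for large $T$ and $0\le j\le J$,
\begin{equation}\label{dec}
\frac{\hat\theta_j-\theta(f)}{\psi_T}=\beta_j+\xi_j,\qquad|\beta_j|\le C_0B_j,\qquad\E\xi_j^2\le C_0\Lambda2^{-j}.
\end{equation}

\medskip\noindent\textbf{Step 1} (A good bandwidth). Fix $\epsilon\in(0,1)$ and set
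\[
\delta=\epsilon^{1/(1-\kappa)},\qquad\gamma=\delta v_0/6,\qquad c=\min\{1,(\gamma/C_0)^{1/S}\},\qquad n_T=l_T\wedge w_T(\rho).
\]
Let $j^*=\lfloor\log_2(cn_T/2)\rfloor$. Since $n_T\to\infty$, for large $T$ we have $0\le j^*\le J$ and $2^{j^*}\ge cn_T/4$. The number $w=n_T/2$ lies in $[1,w_T(\rho))$, so $w^S\rho(wb)\le1$. Monotonicity of $\rho$ gives $B_j\le c^S$ for $j\le j^*$. Also $C_0\rho(l_Tb)\le\gamma$ for large $T$. Therefore
\begin{equation}\label{bias}
|\beta_j|\le\gamma\quad(j\le j^*),\qquad|\beta_j|\le\gamma2^{jS}\quad(j\le J).
\end{equation}
Let $E$ be the event that $|\xi_j|\le\gamma$ for $j^*\le j\le J$ and $|\xi_j|\le\gamma\nu_j$ for $0\le j\le J$. By \eqref{dec} and Markov's inequality,
\[
\P(E^c)\le\frac{C_0\Lambda}{\gamma^2}\Big\{2^{1-j^*}+2^{-J}\sum_{i\in\mathbb Z}(1+|i|)^{-2}\Big\}\le\frac{C_\epsilon\Lambda}{n_T}.
\]

\medskip\noindent\textbf{Step 2} (The scale dominates the error). Work on $E\cap\{\hat v\ge v_0\}$ and consider the increments between $j^*$ and $j_0$. If $j^*<j\le j_0$, then $\tau_j=2^{jS}$, and \eqref{bias} gives
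\[
|\Delta_j|/\psi_T\le2\gamma2^{jS}+2\gamma\le4\gamma\tau_j .
\]
If $j_0<j\le j^*$, then $\tau_j=\nu_j\ge1$ and $\nu_{j-1}\le3\nu_j$, so
\[
|\Delta_j|/\psi_T\le2\gamma+\gamma(\nu_j+\nu_{j-1})\le6\gamma\tau_j .
\]
In both cases $|\Delta_j|\le\delta\hat v\psi_T\tau_j$. By \eqref{magnify}, $|\Delta_j|\le\epsilon H(\hat v\psi_T\tau_j,|\Delta_j|)$. Moreover $|\hat\theta_{j^*}-\theta(f)|\le2\gamma\psi_T\le\epsilon\hat v\psi_T$. Telescoping from $j^*$ to $j_0$ gives $|\hat\theta_{j_0}-\theta(f)|\le\epsilon\hat s$. Thus, with $D=(\hat\theta_{j_0}-\theta(f))/\hat s$,
\begin{equation}\label{disp}
\inf_{f\in\F(\rho)}\P(\hat s>0,\ |D|\le\epsilon)\ge1-C_\epsilon\Lambda/n_T-\pi_T .
\end{equation}

\medskip\noindent\textbf{Step 3} (Coverage). On $\{\hat s>0\}$, the coverage given the data is $\chi(D)$, where $\chi(x)=\P(|Z-x|\le z)$. The function $\chi$ is continuous and $\chi(0)=1-\alpha$. By \eqref{disp},
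\[
\mathbf{CE}_T\le\sup_{|x|\le\epsilon}|\chi(x)-\chi(0)|+C_\epsilon\Lambda/n_T+\pi_T .
\]
If $\Lambda=o(n_T)$, let $T\to\infty$ and then $\epsilon\to0$ to obtain $\mathbf{CE}_T\to0$. Also $D\to0$ in probability, so the pivot $(D-Z)/z$ converges weakly to $-Z/z$. This proves (i). For flat noise, $\chi$ is constant on $[-\alpha z,\alpha z]$. Taking $\epsilon=\min\{1/2,\alpha z\}$ proves (ii).

\medskip\noindent\textbf{Step 4} (Length in every sample). For $L>0$ put $\lambda=L^{1/(2S+1)}$. By homogeneity,
\[
H\big(2^{jS},\sqrt{L2^{-j}}\big)=\lambda^S\min\big\{(2^j/\lambda)^S,\ (2^j/\lambda)^{-1/(4S+4)}\big\},
\]
because $S(1-\kappa)-\kappa/2=-1/(4S+4)$. Summing two geometric series gives
\begin{equation}\label{geo}
\sum_{j\ge1}H\big(2^{jS},\sqrt{L2^{-j}}\big)\le CL^{S/(2S+1)}.
\end{equation}
With $L=(J+1)^2l_T$ we have $\tau_j\le\min\{2^{jS},\sqrt{L2^{-j}}\}$. Since $\hat s\le\hat v\psi_T(1+\sum_{j\ge1}\tau_j)$, part (iii) follows from \eqref{geo}.

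\medskip\noindent\textbf{Step 5} (Expected length). By \eqref{dec}, $\E|\Delta_j|\le C\psi_T(\sqrt{\Lambda2^{-j}}+B_j)$. Jensen's inequality and the listed properties of $H$ give
\[
\E\hat s\le C(1+\E\hat v)\psi_T\Big\{1+\sum_{j=1}^JH\big(2^{jS},\sqrt{\Lambda2^{-j}}\big)+\sum_{j=1}^JH(\nu_j,B_j)\Big\}.
\]
The first sum is at most $C\Lambda^{S/(2S+1)}$ by \eqref{geo}.

For the second, let $i_0=\lfloor2\log_2A_T\rfloor+1$, so that $A_T<2^{i_0/2}\le\sqrt2A_T$. Put $W=(1+|i_0-k|)2^{i_0/2}$ and index the terms by $m=J-j-i_0$. Then
\[
\nu_j\le W(1+|m|)2^{m/2}.
\]
Since $H(\nu_j,B_j)\le\nu_j$, the terms with $m<0$ sum to at most $CW$.

Terms with $m\ge0$ occur only if $i_0\le J$. In that case $w=2^{J-i_0}$ lies in $[1,l_T]$ and $\sqrt{l_T/w}\ge2^{i_0/2}>A_T$. The definition of $A_T$ then forces $B_{J-i_0}\le A_T\le W$. Monotonicity of $\rho$ gives $B_j\le W2^{-mS}$ for $m\ge0$, and so
\[
H(\nu_j,B_j)\le W(1+m)\,2^{m\{(1-\kappa)/2-\kappa S\}}.
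\]
The expression in braces is negative, so these terms also sum to at most $CW$. Finally $W\le CA_T(1+|2\log_2A_T-k|)$, which proves (iv). \eop

\noindent\textbf{Proof of Theorem \ref{lower}.} We use the bumps $g_{a,h}$ and the laws $P_{a,h,p}$ of Lemma \ref{bump}. For $g=g_{a,h}$ write $M_g=(N_g+N_{-g})/2$. Suppose that, along a sequence of $T$, the functions $\pm g$ lie in $\F(\rho)$ for a fixed vanishing $\rho$. By V1, $\CC_T$ contains $a$ or $-a$ with $M_g$-probability at least $1-\alpha-o(1)$. Hence
\begin{equation}\label{two}
M_g(|\CC_T|\ge a)\ge M_g(0\in\CC_T)-\alpha-o(1).
\end{equation}

\medskip\noindent\textbf{Step 1} (The dependence term). Suppose the asserted bound at $f=0$ fails for every $c>0$. Then there are $T_i\uparrow\infty$ and $\Lambda_i\in[2,l_{T_i}]$ such that, at $f=0$,
\begin{equation}\label{contra}
\sup_{\G_{T_i}(\Lambda_i)}\E|\CC_{T_i}|\le i^{-2}h_i^S,\qquad h_i=(\Lambda_i/T_i)^{1/(2S+1)} .
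\end{equation}
Let $a_i=h_i^S/i$ and $g_i=g_{a_i,h_i}$. The modulus
\[
\rho^*(u)=C_G\sup_ii^{-1}\min\{1,u/h_i\}
\]
is regular and vanishing, and $\pm g_i\in\F(\rho^*)$ by Lemma \ref{bump}(a).

Apply Lemma \ref{bump}(b) with $T=T_i$ and $p=1$. Here $b\le h_i\le l_Tb$ and $R=\Lambda_i/i^2\le l_T/i^2$. The law $P_i=P_{a_i,h_i,1}$ belongs to $\G_T(1+\bar cR)$, which is contained in $\G_T(\Lambda_i)$ for large $i$. By V2, its coverage error at $f=0$ is at most $K(2+\bar cR)/l_T\to0$. Its total variation distance from $M_{g_i}$ is $O(Rb)=o(1)$. So \eqref{two} gives
\[
P_i(|\CC_{T_i}|\ge a_i)\ge1-2\alpha-o(1).
\]
But \eqref{contra} and Markov's inequality bound the left side by $1/i$, a contradiction.

\medskip\noindent\textbf{Step 2} (The modulus term). Step 1 covers those $T$ with $A_T=1$, so assume $A_T>1$. A regular modulus is continuous on $(0,\infty)$, so some $w\in[1,l_T]$ attains the supremum defining $A_T$. Set
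\[
\gamma=\frac{1-2\alpha}4,\quad p=\frac{4K}{\gamma l_T},\quad h=wb,\quad a=c_1A_T\psi_T,\quad c_1=\min\Big\{\frac1{C_G},\sqrt{\frac{\gamma}{4K\bar c}}\Big\}.
\]
Since $A_T\le w^S\rho(wb)$, the functions $\pm g=\pm g_{a,h}$ lie in $\F(\rho)$. Since $A_T^2w\le l_T$, we have $R=c_1^2A_T^2w\le c_1^2l_T$. Thus $\bar cpR\le1$ and $Rb\to0$.

By Lemma \ref{bump}(b), $P_{a,h,p}$ belongs to $\G_T(2)$ and is within $o(p)$ of $(1-p)N_0+pM_g$ in total variation. Apply V2 with $\Lambda=2$ to this law and to $N_0$. With $e=2K/l_T$,
\[
1-\alpha-e\le(1-p)(1-\alpha+e)+pM_g(0\in\CC_T)+o(p).
\]
As $2e/p=\gamma$, this gives $M_g(0\in\CC_T)\ge1-\alpha-\gamma-o(1)$. By \eqref{two}, $M_g(|\CC_T|\ge a)\ge\gamma$ for large $T$. So the expected length under $N_g$ or $N_{-g}$ is at least $\gamma c_1A_T\psi_T$. Averaging this bound with that of Step 1 completes the proof. \eop

\noindent\textbf{Proof of Corollary \ref{cor2}.} (a) Combine Theorem \ref{lower} with Theorem \ref{main}(iv), using $\hat v\equiv1$, flat noise and $k=\lfloor2\log_2A_T\rfloor$. This $k$ is admissible because $1\le A_T\le\sqrt{l_T}$.

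(b) Sufficiency is Corollary \ref{cor1}. Conversely, length $O(\psi_T)$ and Theorem \ref{lower} give $A_T<A$ for a constant $A>1$ and large $T$. At $w=l_T/A^2$ we have $\sqrt{l_T/w}=A$, so $w^S\rho(wb)<A$. Regularity then gives $l_T^S\rho(l_Tb)\le A^{2S+3}$.

(c) Choose $T_i\uparrow\infty$ with $l_{T_i}\ge i^2$, and let $u_i$ be the value of $l_Tb$ at $T=T_i$. The modulus $\rho(u)=\sup_ii^{-1}\min\{1,u/u_i\}$ is regular and vanishing, and $l_{T_i}^S\rho(u_i)\ge i$. Now apply (b). \eop

\noindent\textbf{Proof of Theorem \ref{lowerCE}.} Let the expected length under $N_0$ be at most $K_0\psi_T$. Put $\gamma=(1-2\alpha)/4$ and $L=\max\{1,K_0/\gamma\}$. By Fubini's theorem, $\int_0^{L\psi_T}N_0(a\in\CC_T)\,da\le K_0\psi_T$. So some $a\in[0,L\psi_T]$ has $N_0(a\in\CC_T)\le\gamma$.

Write $w=w_T(\rho)$, which is finite. By continuity $w^S\rho(wb)\ge1$, with equality if $w>1$. In the latter case $(wb)^S\rho(wb)=\psi_T$. Since $\rho$ is positive, it follows that $wb\to0$. Set
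\[
h=C_GLwb,\qquad g=g_{a,h},\qquad p=\min\{1,(\bar cC_GL^3w)^{-1}\}.
\]
Then $h^S\rho(h)\ge C_GL\psi_T$, so $g\in\F(\rho)$. Also $R\le C_GL^3w$, so $\bar cpR\le1$ and $Rb\to0$.

Let $e$ be the supremum in the theorem. Under $f=g$ and the error law $P_{a,h,p}\in\G_T(2)$, the law of the data is within $o(p)$ of $(1-p)N_g+\frac p2(N_0+N_{2g})$. The target is $\theta(g)=a$, and therefore
\[
1-\alpha-e\le(1-p)(1-\alpha+e)+\tfrac p2(\gamma+1)+o(p).
\]
This gives $2e\ge p\{3\gamma/2-o(1)\}$. Since $w\ge1$, $p$ is at least a constant multiple of $1/w$. \eop

\section{Proof of Results in Section \ref{s4}}

\noindent\textbf{Proof of Theorem \ref{random}.} For each $h=2^jb$ with $0\le j\le J$, consider the $2(2S+1)$ cells of Lemma \ref{locpol}. Let $\Omega$ be the event that every such cell $I$ contains between $c_XT|I|/2$ and $2C_XT|I|$ points. By R1 and Chebyshev's inequality,
\[
\P(\Omega^c)\le C\sum_{j\ge0}\frac{T}{(T2^jb)^2}\le Cb^{2S-1}=o(1/l_T).
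\]
On $\Omega$, define $\beta_j$ and $\xi_j$ through Lemma \ref{locpol}, and set them to zero elsewhere. The identity in \eqref{dec} holds on $\Omega$, and both inequalities there hold by the lemma and R2.

Steps 1--3 of the proof of Theorem \ref{main} now apply with $E\cap\Omega$ in place of $E$. This adds $o(1/l_T)$ to the failure probability. Step 4 holds for every sample. Step 5, with $|\Delta_j|\1_\Omega$ in place of $|\Delta_j|$, bounds $\E[\hat s\1_\Omega]$. Finally, Step 4 and the Cauchy--Schwarz inequality give
\[
\E[\hat s\1_{\Omega^c}]\le C\psi_T\{l_T\,\P(\Omega^c)\,\E\hat v^2\}^{1/2}=o(\psi_T).
\]
This completes the proof. \eop

\section{Technical Lemmas}

\begin{lemma}\label{locpol}
Let $0<h\le d$. Cut each of $(-h,0]$ and $(0,h]$ into $2S+1$ half-open cells of equal length. Suppose every cell $I$ contains between $\underline cT|I|$ and $\bar cT|I|$ design points. Then, for $f\in\F(\rho)$, we can write $\hat\theta(h)-\theta(f)=\beta+\xi$ with
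\[
|\beta|\le Ch^S\rho(h),\qquad|\xi|\le\frac C{Th}\sum_{I\in\{(-h,0],(0,h]\}}\ \sum_{m=0}^S|U_{I,m}|,
\]
where $U_{I,m}=\sum_t(x_t/h)^m\1[x_t\in I]\varepsilon_t$ and $C$ depends only on $S,\underline c,\bar c$.
\end{lemma}

Fix a smooth $G:\R\to[0,1]$ supported on $[-1,1]$ with $G(0)=1$. Put
\[
C_G=\max\{1,\,2\|G^{(S)}\|_\infty,\,\|G^{(S+1)}\|_\infty\},\qquad g_{a,h}(x)=aG(x/h)\1[x>0].
\]
Note that $\theta(g_{a,h})=a$.

\begin{lemma}\label{bump}
\emph{(a)} If $\rho$ is regular and $|a|\le h^S\rho(h)/C_G$, then $g_{a,h}\in\F(\rho)$.

\emph{(b)} Let Assumption \ref{A1} hold and let $T$ be large. Suppose $b\le h\le d$, $0<p\le1$ and $R:=a^2Th\le1/b$, and write $g=g_{a,h}$. There is an error law $P_{a,h,p}\in\G_T(1+\bar cpR)$ under which, for every $f$, the law of the data is within total variation distance $\sqrt{\bar c}\,pRb$ of
\[
(1-p)N_f+\tfrac p2(N_{f+g}+N_{f-g}).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{locpol}.} We treat the right side; the left is symmetric. Let $r(u)=(1,u,\dots,u^S)^\top$ and
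\[
\Gamma=\frac1{Th}\sum_{0<x_t\le h}r(x_t/h)r(x_t/h)^\top .
\]
The rescaled odd-numbered cells have disjoint closures $I_0,\dots,I_S$. A nonzero polynomial of degree at most $S$ cannot have a root in each of them. By compactness, $\sum_i\min_{u\in I_i}(v^\top r(u))^2\ge c_S>0$ for all unit vectors $v$. Hence $\lambda_{\min}(\Gamma)\ge\underline c\,c_S/(2S+1)$.

The fitted intercept is $\sum_t\omega_tY_t$, where $\omega_t=(Th)^{-1}r(0)^\top\Gamma^{-1}r(x_t/h)\1[0<x_t\le h]$. This gives the stated bound on $\sum_t\omega_t\varepsilon_t$, and also $\sum_t|\omega_t|\le C$. Let $Q$ be the Taylor polynomial of $f_+$ of degree $S$ at $h$. Then $|f-Q|\le h^S\rho(h)$ on $(0,h]$, and the same bound holds in the limit at $0+$. Least squares reproduces $Q$, so $\sum_t\omega_tQ(x_t)=Q(0)$. The bound on $\beta$ follows. \eop

\noindent\textbf{Proof of Lemma \ref{bump}.} (a) The Taylor remainder of $aG(\cdot/h)$ over a step $u$ is at most $C_G|a|h^{-S}|u|^S\min\{1,|u|/h\}$. Regularity gives $\rho(h)\min\{1,|u|/h\}\le\rho(|u|)$.

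(b) Let $\mu_t=g(x_t)$. At most $\bar cTh$ of these numbers are nonzero, and $p\mu_t^2\le a^2\le R\psi_T^2\le b\le1/2$ for large $T$. Let $e_t$ be independent standard normal variables. Let $\zeta$ be independent of them, with $\P(\zeta=1)=\P(\zeta=-1)=p/2$ and $\P(\zeta=0)=1-p$. Define $P_{a,h,p}$ as the law of
\[
\varepsilon_t=(1-p\mu_t^2)^{1/2}e_t+\zeta\mu_t .
\]
The means are zero, the variances are one, and the off-diagonal covariances are $p\mu_s\mu_t$. So the absolute row sums are at most $1+\bar cpR$.

Given $\zeta$, the data are Gaussian with the same mean as under $N_{f+\zeta g}$. Since $-x-\log(1-x)\le x^2$ on $[0,1/2]$, the Kullback--Leibler divergence of their law from $N_{f+\zeta g}$ is at most $\frac12p^2\sum_t\mu_t^4$. By Pinsker's inequality, the total variation distance is at most
\[
pa^2\sqrt{\bar cTh}=\sqrt{\bar c}\,pR\,(Th)^{-1/2}\le\sqrt{\bar c}\,pR\,\psi_T\le\sqrt{\bar c}\,pRb .
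\]
Averaging over $\zeta$ proves the claim. Adjoining independent auxiliary randomness does not change this distance, so the bound applies to randomized intervals. \eop

\end{document}
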